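# Clustering without Recovery: The Exact Limits of Tensor Subspace Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor low-rank representation clusters third-order data by first recovering a low-rank tensor or its row space. Existing theory gives sufficient conditions for that recovery, but does not say how well the samples can be clustered. This paper answers that question for a noisy union of random tensor subspaces with outliers. We find the optimal misclassification exponent, including its constant, on both sides of a phase transition in the noise level. Under heavy noise, a polynomial-time method attains the exponent. With enough frontal slices it labels every sample and every outlier correctly, although neither the low-rank tensor nor its subspaces can be estimated even weakly. Rotation-invariant methods applied to the vectorized samples do no better than guessing. Under light noise, logarithmically many slices suffice. In an intermediate range, we show that low-degree polynomials can need almost linearly many.

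## 1 INTRODUCTION

We study how accurately the lateral slices of a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ can be clustered when

$$\mathcal X=\mathcal L_0+\mathcal E_0+\mathcal W. \tag{1}$$

Here the nonzero lateral slices of $\mathcal L_0$ lie in a union of tensor subspaces, those of $\mathcal E_0$ are outliers, and $\mathcal W$ is dense noise. The task is to flag the outliers and group the other samples by subspace.

One option is to vectorize the samples and apply a matrix method (Elhamifar and Vidal, 2013; Liu et al., 2013). Methods based on the t-product keep the tensor structure and often perform better (Kernfeld et al., 2014; Zhou et al., 2021). The outlier-robust tensor low-rank representation (OR-TLRR) of Wu (2024) is our starting point. Its guarantee concerns the row space of $\mathcal L_0$ and the support of $\mathcal E_0$ when $\mathcal W=0$.

Three basic questions remain. What is the smallest achievable clustering error? Must one recover the low-rank structure in order to cluster? How much is lost by vectorizing?

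We answer them for the random model that Wu (2024) uses in simulations, with orthonormalized bases and added Gaussian noise. Our contributions are as follows.

- We determine the optimal error exponent (Theorem 1). Under heavy noise, the result covers dimensions from $1$ to $n_1/2$, and a polynomial-time method attains it. In that regime, outliers exactly halve the exponent at a given cluster size.
- We prove that exact clustering is possible where recovery is impossible (Theorem 2), and where the Gram matrix of the vectorized samples is useless (Theorem 3).
- We exhibit a range in which $O(\log n_1)$ frontal slices suffice statistically, while low-degree polynomials need $n_1^{1-o(1)}$ (Theorem 4).

## 2 RELATED WORK

Kernfeld et al. (2014) prove subspace-preserving properties for independent submodules, and for disjoint ones under a coherence condition. Zhou et al. (2021) and Wu (2024) address recovery under sparse errors and under outliers, respectively. For vector data, Soltanolkotabi et al. (2014) and Heckel and Bölcskei (2015) give sufficient conditions under noise. Liu et al. (2026) bound the error of the optimal $K$-subspaces solution by a quantity that decays polynomially in the signal-to-noise ratio. We know of no earlier matching upper and lower bounds for tensor subspace clustering.

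The closest results concern other models. Ndaoud (2022) and Abbe et al. (2022) obtain sharp thresholds for Gaussian location mixtures, including cases where the centers cannot be estimated. Lei and Lin (2023) aggregate bias-corrected quadratic statistics across network layers, and Lei et al. (2024) find a computational gap for multilayer networks. Our phase transition is located at that of Baik et al. (2005). The resolvent used below the transition is related to the likelihood ratios of Onatski et al. (2013) and the eigenvector overlaps of Ledoit and Péché (2011). Above it, we use the shrinkage rule of Donoho et al. (2018).

We also borrow several techniques: refinement of a rough clustering and reduction to a one-label test (Gao et al., 2017), semidefinite initialization (Guédon and Vershynin, 2016), and clipped likelihood ratios (Huber, 1965). The main new step is to approximate the entire posterior predictive law accurately enough to fix the error exponent.

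## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

Write $(n,N,m)=(n_1,n_2,n_3)$. The spectral or Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the entrywise $\ell_1$ norm is $\|\cdot\|_1$. Positive constants $C,c_0$ may change between lines. For densities $p,p'$ and $0<t<1$, let

$$\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2,\qquad \mathsf D_t(p,p')=1-\int p^t\,p'^{\,1-t}.$$

### 3.2 Preliminaries

Fix a real orthogonal $m\times m$ transform $L$, such as the discrete cosine transform, acting along the third mode. The t-product $\mathcal A*_L\mathcal B$ multiplies corresponding frontal slices of $L(\mathcal A)$ and $L(\mathcal B)$ and then applies $L^{-1}$.

**Definition 1 (Random tensor subspace).** Let the frontal slices of $L(\mathcal U)\in\mathbb R^{n\times r\times m}$ be independent, uniformly distributed orthonormal frames. The set $\{\mathcal U*_L\mathcal G:\mathcal G\in\mathbb R^{r\times1\times m}\}$ is a random tensor subspace of dimension $r$.

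## 4 PREDICTIVE TENSOR CLUSTERING

This section describes the model, the predictive tensor clustering (PTC) method, and its guarantee. All proofs are in the supplementary material.

### 4.1 Formulation

Draw $c$ independent random tensor subspaces with bases $\mathcal U_a$, and put $\delta=r/n$. The labels $z_j$ are independent. Each equals $0$ (outlier) with probability $\rho<1$, and equals each $a\in\{1,\dots,c\}$ with probability $\pi=(1-\rho)/c$. If $\rho=0$, we omit label $0$ and require $c\ge2$.

A clean sample with label $a$ is $\sqrt\theta\,\mathcal U_a*_L\mathcal G_j$. An outlier has independent $\mathcal N(0,\theta\delta)$ entries, so it has the same expected energy. The entries of $\mathcal G_j$ and $\mathcal W$ are independent standard Gaussians.

Let $x_j^k$ be column $j$ of frontal slice $k$ of $L(\mathcal X)$. Let $P_{a,k}$ be the projector onto the $k$-th frame of $\mathcal U_a$. Given labels and projectors, the columns are independent, with

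$$x_j^k\sim\mathcal N(0,I+\theta P_{z_j,k})\ \text{ if }z_j\ne0,\qquad x_j^k\sim\mathcal N(0,\sigma I)\ \text{ if }z_j=0,$$

where $\sigma=1+\theta\delta$.

The loss of an estimate $\hat z$ is its fraction of wrong labels, minimized over permutations of $\{1,\dots,c\}$. Missed and false outliers both count. The risk is the expected loss. Estimators know $L,\theta,r,c,\rho$.

Throughout, $c$ and $\rho$ are fixed, $n\to\infty$, $1\le r\le n/2$, and $N/n$ has a positive finite limit. Define

$$\gamma=\pi N/n,\qquad \beta=\theta^2\gamma .$$

**Regime I (heavy noise).** We assume $\limsup\beta<1$, and that

$$v=\frac{r^2(1-\delta)^2}{\pi N}\cdot\frac{\beta^2}{1-\beta}$$

satisfies $n^{-O(1)}\le v=o(1)$. Both $r$ and $\theta$ may vary with $n$. Set

$$J=v/16\ \text{ if }\rho>0,\qquad J=v/8\ \text{ if }\rho=0.$$

**Regime II (light noise).** Here $r$ and $\theta$ are fixed and $\lim\beta>1$. Put $v=1$, $h=\theta(\beta-1)/(\beta+\theta)$ and $f(t)=\log(1+th)-t\log(1+h)$. Set

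$$J=\frac r2\max_{0\le t\le1}f(t)\ \text{ if }\rho>0,\qquad J=rf(1/2)\ \text{ if }\rho=0.$$

### 4.2 What a Cluster Predicts

Consider one cluster in one slice. Let $P$ be a uniform rank-$r$ projector. Given $P$, let $X\in\mathbb R^{n\times K}$ have independent $\mathcal N(0,I+\theta P)$ columns, where $K/n-\gamma\to0$. Put

$$S=\frac{XX^T}{n},\quad M=\mathbb E[P\mid X],\quad \kappa=\frac{\theta}{1+\theta},\quad \tilde S=S-(1+\theta)\gamma I,\quad B=I-\kappa\tilde S.$$

Let $\Pi(S)$ project onto the top $r$ eigenvectors of $S$. With $\bar s=(1+\sqrt\gamma)^2$, define

$$\varphi(s)=\frac{\min(s,\bar s)-(1+\theta)\gamma}{(1+\theta)(1+\theta\gamma)-\theta\min(s,\bar s)}.$$

**Lemma 1 (Posterior mean).** We have the exact identity

$$B(M-\delta I)=\kappa\big(\delta\tilde S-\mathbb E[P\tilde SP\mid X]\big). \tag{2}$$

In Regime I, $\mathbb E\|M-\delta I-\theta\delta(1-\delta)\varphi(S)\|_F^2=o(\theta^2\delta^2n)$. In Regime II, $\mathbb E\|(I-\Pi(S))M\|_F\to0$.

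Under heavy noise, the information about $P$ is therefore spread over the whole spectrum of $S$. This suggests the covariance estimate

$$\Sigma(S)=\begin{cases}\sigma I+\theta^2\delta(1-\delta)\varphi(S)&\text{in Regime I},\\ I+h\,\Pi(S)&\text{in Regime II}.\end{cases}$$

**Lemma 2 (Gaussian prediction).** Let $p(\cdot\mid X)$ be the conditional density of one further column. In both regimes,

$$\mathbb E\,\mathsf H^2\big(p(\cdot\mid X),\mathcal N(0,\Sigma(S))\big)=o(v).$$

One slice carries information of order $v$ about a label, so this error does not affect the exponent.

### 4.3 The PTC Algorithm

**Algorithm 1** (parameters $0<\eta<1$ and $\Lambda\ge1$).

1. Apply the initializer of Section B to the first $m_0=\lceil\eta m\rceil$ slices of $L(\mathcal X)$. This gives preliminary clusters $T_1,\dots,T_c$.
2. For each sample $j$, slice $k>m_0$ and $a\ge1$, form $S=n^{-1}\sum_{i\in T_a\setminus\{j\}}x_i^k(x_i^k)^T$. Let $\hat g_{a,j,k}$ be the density of $\mathcal N(0,\Sigma(S))$, and let $\hat g_{0,j,k}$ be that of $\mathcal N(0,\sigma I)$.
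3. Give sample $j$ the label $a$ for which
$$\sum_{k>m_0}\operatorname{clip}_{[-\Lambda,\Lambda]}\log\frac{\hat g_{a,j,k}(x_j^k)}{\hat g_{b,j,k}(x_j^k)}>0\quad\text{for all }b\ne a.$$
If there is no such label, choose arbitrarily.

**Lemma 3 (Initialization).** In either regime, suppose $mJ\to\infty$ and $mJ=o(n)$. For fixed $\eta,\varepsilon>0$, the preliminary labeling has loss above $\varepsilon$ with probability $e^{-\omega(mJ)}$. It is computed in polynomial time in Regime I, and in Regime II if $\lim\beta\pi>1$.

### 4.4 Exact Performance Guarantee

**Theorem 1.** In either regime, suppose $mJ\to\infty$ and $mJ=o(n)$. Then

$$\inf_{\hat z}\operatorname{Risk}(\hat z)=\exp\{-(1+o(1))\,mJ\}.$$

For every $\varepsilon>0$, there are constants $\eta,\Lambda$ for which PTC has risk at most $e^{-(1-\varepsilon)mJ}$ for large $n$. PTC runs in polynomial time in Regime I, and in Regime II if $\lim\beta\pi>1$.

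Slices can always be discarded, so Theorem 1 and Markov's inequality give a threshold.

**Corollary 1.** Let $m^*=(\log N)/J$ and fix $0<\varepsilon<1$. If $m\ge(1+\varepsilon)m^*$, then PTC, applied to $\lceil(1+\varepsilon)m^*\rceil$ slices, finds all clusters and outliers exactly with probability tending to one. If $m\le(1-\varepsilon)m^*$, every estimator makes at least $N^{\varepsilon-o(1)}$ mistakes in expectation.

With outliers and heavy noise, the threshold is

$$m^*=\frac{16\,\pi N(1-\beta)}{r^2(1-\delta)^2\beta^2}\,\log N .$$

For fixed $r$ and $\theta$, it drops from order $n\log n$ to order $\log n$ as $\beta$ crosses $1$. If $r$ and $m$ are both proportional to $n$, exact clustering survives down to $\theta\asymp n^{-1/2}(\log n)^{1/4}$.

## 5 LIMITS OF OTHER APPROACHES

Corollary 1 applies throughout Regime I, yet recovery is impossible there.

**Theorem 2 (No recovery).** In Regime I, give an estimator both $\mathcal X$ and the true labels. For each target below, its mean squared Frobenius error is at least $1-o(1)$ times that of the stated constant guess:

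1. the projector $P_{a,k}$, with guess $\delta I$;
2. the tensor $\mathcal L_0$, with guess $0$;
3. if $r=o(n)$, the row-space projector of any frontal slice of $L(\mathcal L_0)$, with guess $0$.

Next, let $\Gamma$ be the Gram matrix of the vectorized samples. Matrix low-rank representation with an $\ell_{2,1}$ penalty, Lasso-based sparse subspace clustering, and inner-product thresholding all produce labels that depend only on $\Gamma$.

**Theorem 3 (Vectorization fails).** In either regime, suppose $1+\theta^2r=o(m)$. Then the mutual information between $z$ and $\Gamma$ is $o(N)$. Every estimator based on $\Gamma$ has risk at least $1-\max(\rho,\pi)-o(1)$, which is asymptotically the risk of the best constant guess.

The hypothesis holds whenever $m\ge\sqrt n$. For bounded $r$, it holds whenever $m\to\infty$.

For $1<\beta<1/\pi$, our initializer uses exhaustive search. The next result gives evidence that this cannot be avoided in general.

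**Theorem 4 (Low-degree barrier).** Let $c=r=1$, fix $\theta$ and $\rho>0$, and suppose $\beta\pi\le1$. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, if $m\le n^{1-\varepsilon}$, every polynomial $F$ of degree at most $n^{\varepsilon'}$ satisfies

$$\mathbb E\,(F(\mathcal X)-z_1)^2\ge\operatorname{Var}(z_1)-o(1).$$

When also $\lim\beta>1$, Corollary 1 needs only $O(\log n)$ slices. The barrier is nearly tight, since the efficient initializer in Section B.1 has vanishing loss once $m/n\to\infty$.

## 6 CONCLUSION

We found the optimal error exponent for clustering random tensor subspaces with outliers. Clustering can be exact when the low-rank structure cannot be estimated, and when the vectorized Gram matrix carries almost no label information.

The analysis assumes a real transform, known model parameters and Gaussian outliers. The complex Fourier transform, adversarial outliers and the critical case $\beta=1$ remain open. So does a version of the converse in Corollary 1 that holds with high probability.

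---

# Supplementary Material

## A EXTENSION OF PRELIMINARIES

### A.1 Notations

Write $C_a=\{j:z_j=a\}$. We may pass to subsequences on which $\theta$ and $\delta$ converge. In Regime I, $v\asymp\theta^4\delta^2n\to0$. Hence $\theta\to0$ or $\delta\to0$, and always $\theta\delta\to0$.

An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$. Such failures can be ignored in moment estimates, because $v\ge n^{-O(1)}$ and the variables involved have polynomially bounded moments.

### A.2 Preliminaries

Besides standard concentration inequalities, we use three facts.

**(F1) Spiked matrices** (Benaych-Georges and Nadakuditi, 2012). Let $W$ be a standard Gaussian $n\times K$ matrix with $K/n\to\gamma'$. Let $Y$ be independent of $W$ and of bounded rank, with $\|Y\|^2/n\to w$. Then, in probability,

$$\frac{\|Y+W\|^2}{n}\to\zeta_{\gamma'}(w)=\begin{cases}(1+w)(\gamma'+w)/w,&w>\sqrt{\gamma'},\\(1+\sqrt{\gamma'})^2,&\text{otherwise}.\end{cases}$$

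Suppose all $d$ nonzero eigenvalues of $YY^T/n$ tend to $w>\sqrt{\gamma'}$. Then the top $d$ eigenvalues of $(Y+W)(Y+W)^T/n$ tend to $\zeta_{\gamma'}(w)$, and the next tends to $(1+\sqrt{\gamma'})^2$. If $\Pi$ is the top-$d$ eigenprojector and $U$ is an orthonormal basis of the range of $Y$, then

$$U^T\Pi U\to\frac{w^2-\gamma'}{w^2+w}\,I_d .$$

This matrix form follows from the case of distinct spikes by an arbitrarily small perturbation and the Davis–Kahan theorem. In Regime II, outliers add a matrix of norm $o(\sqrt n)$ and do not affect these limits.

**(F2) Functional inequalities.** For $g=\mathcal N(0,\Sigma)$, the Gaussian logarithmic Sobolev inequality gives

$$\mathsf H^2(p,g)\le \mathrm{KL}(p\|g)\le\tfrac12\|\Sigma\|\,\mathbb E_p\|\nabla\log(p/g)\|^2.$$

Haar measure on $SO(n)$ has logarithmic Sobolev constant $O(1/n)$ (Meckes, 2019). By Otto and Villani (2000), a measure whose log-density is $\ell$-Lipschitz is therefore within Frobenius Wasserstein distance $C\ell/n$ of Haar measure.

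**(F3) Rare bad slices.** If $m_0$ independent events each have probability at most $p=o(1)$, then more than $\varepsilon m_0$ of them occur with probability at most $2^{m_0}p^{\varepsilon m_0}=e^{-\omega(m_0)}$.

**Lemma 4.** In Regime I, $\|S\|\le\bar s+o(1)$ with overwhelming probability. In probability,

$$n^{-1}\operatorname{tr}\varphi(S)\to0,\qquad n^{-1}\|\varphi(S)\|_F^2-\frac{\gamma}{1-\beta}\to0.$$

*Proof.* If $\theta\to0$, the norm bound follows from the usual bound for a standard Gaussian matrix.

Suppose $\delta\to0$, and write $X=(I+\theta P)^{1/2}W$. For unit vectors $u,b$, put $a=(I+\theta P)^{1/2}u$. Compare the process $a^TWb$ with $a^T\xi+\|a\|b^T\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors. The increment variance of the second process exceeds that of the first by at least $(\|a\|-\|a'\|)^2$. With $y=\|Pu\|^2$, the Sudakov–Fernique inequality gives

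$$\mathbb E\|X\|\le\max_{0\le y\le1}\Big\{\sqrt{n(1-y)}+\sqrt{K(1+\theta y)}\Big\}+O(\sqrt r).$$

The function in braces is concave and is maximized at $0$, since $\theta\sqrt K<\sqrt n$. Gaussian concentration completes the norm bound.

In both cases, $S$ differs from a white Wishart matrix by rank $o(n)$ or by norm $o(1)$. Its spectral law thus tends to the Marchenko–Pastur law $\mu$. The transform $G(y)=\int(y-s)^{-1}d\mu(s)$ satisfies

$$y=\frac1G+\frac\gamma{1-G},\qquad 0<G<\frac1{1+\sqrt\gamma}.$$

Since $\beta<1$, we may take $G=\kappa$, which gives $y=(1+\theta\gamma)/\kappa$ and $-G'(y)=\kappa^2/(1-\beta)$. On the support of $\mu$, we have $1+\theta\varphi(s)=1/[\kappa(y-s)]$. Hence $\int\varphi\,d\mu=0$ and $\int\varphi^2d\mu=\gamma/(1-\beta)$. The case $\theta\to0$ follows by continuity. ∎

The denominator of $\varphi$ is at least $(1-\sqrt\beta)^2$, so $\varphi$ is uniformly bounded and Lipschitz on $[0,\infty)$. In Regime I, with overwhelming probability,

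$$\|B^{-1}\|\le C,\qquad B^{-1}-I=\kappa B^{-1}\tilde S=\theta\varphi(S)+o(\theta)\quad\text{in spectral norm}. \tag{3}$$

## B INITIALIZATION DETAILS AND PROOF OF LEMMA 3

Condition on labels whose counts are within $o(N)$ of their means, including within each fold of Section B.2. Since $mJ=o(N)$, Hoeffding's inequality lets us choose this tolerance so that the excluded event has probability $e^{-\omega(mJ)}$. Also, $m_0\to\infty$.

Let $Y(z)_{ij}=\mathbf 1\{z_i=z_j\ne0\}$ and $Y=Y(z)$. It suffices to find $Z$ with $\|Z-Y\|_1=o(N^2)$, for the following reason.

For each $c$-tuple of rows $(i_1,\dots,i_c)$, label $j$ by the first $a$ with $Z_{i_aj}>1/2$, or by $0$ if there is none. Keep the labeling $\hat z$ that minimizes $\|Y(\hat z)-Z\|_1$. Every cluster contains a row with error $o(N)$, so $\|Y(\hat z)-Y\|_1=o(N^2)$. Each true cluster then lies, up to $o(N)$ points, in one estimated cluster with only $o(N)$ other points. Thus the loss is $o(1)$.

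### B.1 Regime I

Clip the singular values of each slice at $2\sqrt{(c+1)(1+\theta)}(\sqrt n+\sqrt N)$. Call the resulting columns $\tilde x_i^k$. Put $\lambda=\theta^2r(1-\delta)$, $A_{ii}=0$, and

$$A_{ij}=\frac1{m_0\lambda}\sum_{k\le m_0}\big\langle\tilde x_i^k(\tilde x_i^k)^T-\sigma I,\ \tilde x_j^k(\tilde x_j^k)^T-\sigma I\big\rangle\qquad(i\ne j).$$

Let $Z$ maximize $\langle A-\frac12\mathbf 1\mathbf 1^T,Z\rangle$, to additive error $1$, over $Z\succeq0$ with entries in $[0,1]$.

Condition on the projectors. Clipping occurs with probability at most $e^{-c_0n}$ per slice, so it changes the means negligibly. Without clipping, a summand has mean $\theta^2\langle P_{a,k}-\delta I,P_{b,k}-\delta I\rangle$ for labels $a,b\ge1$, and mean $0$ if either label is $0$.

For $a=b$, this mean is $\lambda$. For $a\ne b$, it is a centered function of the projectors, bounded by $\lambda$. Hoeffding's inequality puts all conditional means of the off-diagonal $A_{ij}$ within $\varepsilon$ of $Y_{ij}$, except with probability $Ce^{-c_0\varepsilon^2m_0}$.

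For $s,t\in\{\pm1\}^N$, the contribution of a clipped slice $X$ to $m_0\lambda\,s^TAt$ is, up to an additive constant,

$$\operatorname{tr}\big(\operatorname{diag}(s)X^TX\operatorname{diag}(t)X^TX\big)-\sum_is_it_i\|x_i\|^4-\sigma\sum_{i\ne j}s_it_j\big(\|x_i\|^2+\|x_j\|^2\big).$$

Its gradient has Frobenius norm $O(n^2)$ on the ball $\|X\|\le C\sqrt n$. Clipping is the projection onto such a ball and is $1$-Lipschitz. By Gaussian concentration, some $s^TAt$ deviates from its conditional mean by $\varepsilon N^2$ with probability at most

$$2\cdot4^N\exp(-c_0\varepsilon^2m_0\lambda^2).$$

Since $\lambda^2\asymp nJ$ and $J\to0$, both failure probabilities are $e^{-\omega(mJ)}$. Finally, optimality of $Z$ and Grothendieck's inequality give

$$\tfrac12\|Z-Y\|_1\le\langle A-Y,Z-Y\rangle+1\le4\max_{s,t}s^T(A-Y)t+1\le C\varepsilon N^2.$$

For any fixed $\theta$ and $r$, the same argument gives vanishing loss when $m/n\to\infty$.

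### B.2 Regime II with $\lim\beta\pi>1$

Split the samples into a constant number $k_0$ of nearly equal folds, chosen so that $\alpha=1-2/k_0$ satisfies $\alpha\lim\beta\pi>1$. For $i\ne j$, delete the folds containing $i$ and $j$, together with the next fold if these coincide. Let $\Pi_k$ project onto the top $cr$ left singular vectors of the rest of slice $k$. Set

$$A_{ij}=\frac1{m_0}\sum_{k\le m_0}\big\langle\Pi_k(x_i^k(x_i^k)^T-\sigma I)\Pi_k,\ \Pi_k(x_j^k(x_j^k)^T-\sigma I)\Pi_k\big\rangle .$$

The $c$ frames in a slice are asymptotically orthogonal. Thus (F1) applies with $w=\alpha\theta\gamma$ and $\gamma'=\alpha\gamma/\pi<w^2$. Put $q=(w^2-\gamma')/(w^2+w)$.

Condition on the projectors and the undeleted columns. The mean of each summand is bounded and tends in probability to $\theta^2q^2rY_{ij}$. By (F3), the average of these means is within $\varepsilon$ of that limit, except with probability $e^{-\omega(m_0)}$. There are only constantly many such averages, one for each choice of folds and labels.

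The conditional variance of $A_{ij}$ is $O(1/m_0)$. Hence $Z_{ij}=\mathbf 1\{A_{ij}>\theta^2q^2r/2\}$ is wrong with conditional probability $o(1)$. Set $Z_{ii}=0$. The deleted samples are conditionally independent, and each affects at most $2N$ entries. McDiarmid's inequality, applied to each pair of folds, gives $\|Z-Y\|_1\le\varepsilon N^2$ except with probability $Ce^{-c_0\varepsilon^2N}$.

### B.3 The Rest of Regime II

Let $K=\lfloor\pi N\rfloor$, and let $X_T^k$ consist of the columns of slice $k$ indexed by $T$. Choose disjoint $K$-sets $T_1,\dots,T_c$ that maximize $\sum_a\sum_{k\le m_0}\|X^k_{T_a}\|$. Define the purity $\alpha(T)=\max_{a\ge1}|T\cap C_a|/K$.

Call a slice good if $\|P_{a,k}P_{b,k}\|\le n^{-1/4}$ for all $a\ne b$. By (F3), at most $\varepsilon m_0$ slices are bad, except with probability $e^{-\omega(m_0)}$. Condition on the projectors. For good slices, (F1) and uniform integrability give

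$$\mathbb E\|X_T^k\|/\sqrt n=\zeta_\gamma(\theta\gamma\,\alpha(T))^{1/2}+o(1).$$

This is uniform in $T$, because it holds along every sequence of sets. For bad slices, the expectation is $O(1)$.

Gaussian concentration puts every average $m_0^{-1}\sum_k\|X_T^k\|/\sqrt n$ within $\varepsilon$ of its mean, except with probability $2^{N+1}e^{-c_0\varepsilon^2nm_0}$. Since $\lim\beta>1$, the continuous function $\alpha\mapsto\zeta_\gamma(\theta\gamma\alpha)$ has its unique maximum on $[0,1]$ at $1$. Some feasible choice has all purities $1-o(1)$. Taking $\varepsilon$ small therefore forces all purities of the maximizer arbitrarily close to $1$. Disjointness matches its sets to different clusters. ∎

## C PROOFS OF LEMMA 1 AND LEMMA 2

Write $\mathbb E_X$ for conditional expectation given $X$.

### C.1 Proof of Lemma 1

**The identity.** Relative to the uniform law, the posterior density of $P$ is proportional to $\exp\{n\kappa\operatorname{tr}(SP)/2\}$. Work in an eigenbasis of $S$, with eigenvalues $s_i$. Invariance under coordinate sign changes makes $M$ and $\mathbb E_X[PSP]$ diagonal.

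For $i\ne l$, conjugate $P$ by $\exp\{t(e_ie_l^T-e_le_i^T)\}$. At $t=0$, the derivative of $P_{il}$ is $P_{ll}-P_{ii}$, and that of $\operatorname{tr}(SP)$ is $2(s_i-s_l)P_{il}$. Invariance of the uniform law gives

$$M_{ii}-M_{ll}=n\kappa(s_i-s_l)\,\mathbb E_XP_{il}^2 .$$

Sum over $l$, using $P^2=P$ and $\operatorname{tr}P=r$. With $R=\mathbb E_X[P\tilde SP]$, we obtain

$$M-\delta I=\kappa\big(SM-\mathbb E_X[PSP]\big)=\kappa(\tilde SM-R).$$

This rearranges to (2).

**Regime I.** By (2) and (3), it suffices to show that $\|R-\delta^2\tilde S\|_F=o(\delta\sqrt n)$ in $L^2$.

First suppose $\delta\to0$. Write $P=UU^T$. Then $U^TSU$ has the law of $(1+\theta)GG^T/n$, where $G$ is a standard Gaussian $r\times K$ matrix. Hence $\|U^T\tilde SU\|\le\varepsilon_n$ with overwhelming probability, for some $\varepsilon_n\to0$. On this event, $|(P\tilde SP)_{ii}|\le\varepsilon_nP_{ii}$. Since $R$ is diagonal,

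$$\|R\|_F\le\varepsilon_n\|M\|_F$$

up to a term of size $n^{-\omega(1)}$ in $L^2$. Substitution in (2) gives $\|M\|_F=O(\delta\sqrt n)$, and then $\|R\|_F=o(\delta\sqrt n)$. Also, $\delta^2\|\tilde S\|_F=o(\delta\sqrt n)$.

Now suppose $\delta$ has a positive limit, so that $\theta\to0$. Lift the posterior to $SO(n)$ through $P=OP_0O^T$, with $P_0$ fixed. Its log-density is $C\theta n^{3/2}\|S\|$-Lipschitz, while $O\mapsto P\tilde SP$ is $C\|\tilde S\|$-Lipschitz. By (F2), $R$ is within $O(\theta\sqrt n)$, in Frobenius norm, of the average of $P\tilde SP$ over a uniform $P$.

By invariance, that average is $\alpha\tilde S+\alpha'(n^{-1}\operatorname{tr}\tilde S)I$. Replacing $\tilde S$ by $I$ and by $e_1e_1^T$ shows that

$$\alpha+\alpha'=\delta,\qquad\alpha+\alpha'/n=\mathbb EP_{11}^2=\delta^2+O(1/n).$$

Since $n^{-1}\operatorname{tr}\tilde S\to0$ in $L^2$, the required estimate follows.

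**Regime II.** Here $\delta\sqrt n\to0$ and $\mathbb E\|U^T\tilde SU\|_F\to0$. Thus the right side of (2) tends to $0$ in Frobenius norm. By (F1), on the range of $I-\Pi(S)$ the eigenvalues of $B$ are at least $(1-\sqrt\beta)^2/(1+\theta)-o_{\mathbb P}(1)$. The claim follows because $\|M\|_F\le\sqrt r$. ∎

### C.2 Proof of Lemma 2

**Regime I.** Let $x$ be the further column. Define $S_+,B_+,M_+$ from $X_+=[X,x]$. Differentiating the Gaussian mixture gives

$$\nabla\log p(x\mid X)=-x+\kappa M_+x.$$

By (F2), it suffices to prove

$$\mathbb E\big\|\kappa M_+x-(I-\Sigma(S)^{-1})x\big\|^2=o(\theta^4\delta^2n). \tag{4}$$

Vector error terms below are measured in $L^2$.

The matrix $E=M_+-\delta I-\theta\delta(1-\delta)\varphi(S_+)$ is a symmetric function of the $K+1$ exchangeable columns. Lemma 1 therefore gives

$$\mathbb E\|Ex\|^2=\frac{\mathbb E\|EX_+\|_F^2}{K+1}=o(\theta^2\delta^2n).$$

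Next, $B_+=B-\kappa xx^T/n$ implies

$$B^{-1}x=\big(1-\kappa\,x^TB^{-1}x/n\big)B_+^{-1}x.$$

The signal part of $x$ has squared norm $O_{\mathbb P}(\theta r)=o_{\mathbb P}(n)$, and its noise part is independent of $B$. By (3) and Lemma 4, $x^TB^{-1}x/n\to1$. Thus $B_+^{-1}x=(1+\theta)B^{-1}x+o(\theta\sqrt n)$. Using (3) again,

$$\varphi(S_+)x=x+(1+\theta)\varphi(S)x+o(\sqrt n).$$

Put $F=\theta^2\delta(1-\delta)\varphi(S)$, so that $\Sigma(S)=\sigma I+F$ and $\|F\|\to0$. The preceding estimates and a Neumann expansion give

$$\kappa M_+x=\Big(\theta\delta-\frac{\theta^2\delta^2}{1+\theta}\Big)x+Fx+o(\theta^2\delta\sqrt n),$$

$$(I-\Sigma(S)^{-1})x=\Big(\theta\delta-\frac{\theta^2\delta^2}{\sigma}\Big)x+Fx+o(\theta^2\delta\sqrt n).$$

The scalar coefficients differ by $O(\theta^3\delta^2)=o(\theta^2\delta)$. This proves (4).

**Regime II.** Write $x=y+\xi$, where $y$ is the signal and $\xi$ is the noise. Let $\Pi=\Pi(S)$, $y_1=\Pi y$ and $y_2=y-y_1$.

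Given $X$, restrict to $\{\|y\|\le b\}$ and compare the subprobability laws of $y+\xi$ and $y_1+\xi$. Let $y'$ be a conditionally independent copy of $y$. The squared $L^2$ distance between the two densities, relative to $\mathcal N(0,I)$, equals

$$\mathbb E_X\Big[\mathbf 1_{\{\|y\|,\|y'\|\le b\}}\big(e^{\langle y,y'\rangle}-e^{\langle y_1,y_1'\rangle}\big)\Big]\le e^{b^2}\,\mathbb E_X|\langle y_2,y_2'\rangle|\le e^{b^2}\theta\,\|(I-\Pi)M\|_F .$$

This tends to $0$ by Lemma 1. Since $\mathbb E\|y\|^2=\theta r$, we may then let $b\to\infty$. So replacing $y$ by $y_1$ costs $o(1)$ in expected total variation.

Given $X$ and $P$, the vector $y_1+\xi$ has law $\mathcal N(0,I+\theta\Pi P\Pi)$. Fact (F1), with $w=\theta\gamma$, gives $\|\theta\Pi P\Pi-h\Pi\|_F\to0$ in probability. This proves convergence in total variation, and hence in Hellinger distance. ∎

## D PROOF OF THEOREM 1

Section D.1 sets up the test of one label. Sections D.2 and D.3 prove the two bounds, and Section D.4 proves the lemmas they use.

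### D.1 Testing One Label

Fix $j$ and the other labels, with counts within $o(N)$ of their means. In one slice, the law of the other columns does not depend on $z_j$. We regard conditional densities of $x_j^k$ as densities relative to the product of that law and Lebesgue measure. For $a\ge1$, we use three such densities:

- $p_a$ is the true conditional density when $z_j=a$.
- $g_a$ is $\mathcal N(0,\Sigma(S))$, with $S$ built from $C_a\setminus\{j\}$.
- $\hat g_a$ is built in the same way from $T_a\setminus\{j\}$, where $T_a$ is deterministic and $|T_a\triangle C_a|=o(N)$.

For $a=0$, all three equal $\mathcal N(0,\sigma I)$. The next lemmas hold along every sequence of such labels and sets, and hence uniformly for a given $o(N)$ tolerance.

**Lemma 5.** $\mathsf H^2(p_a,g_a)+\mathsf H^2(g_a,\hat g_a)=o(v)$.

**Lemma 6.** For $a\ne b$, both $\mathsf D_t(p_a,p_b)/v$ and $\mathsf D_t(\hat g_a,\hat g_b)/v$ converge to the same strictly concave function of $t$, which vanishes at $0$ and $1$. If $t_{ab}$ is its maximizer, then

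$$\min_{a\ne b}\big\{-\log\big(1-\mathsf D_{t_{ab}}(p_a,p_b)\big)\big\}=(1+o(1))J.$$

Since $\mathsf H^2=2\mathsf D_{1/2}$, all these densities are within $O(\sqrt v)$ of each other in Hellinger distance.

### D.2 Lower Bound

We first remove the permutation from the loss. Let $\mathcal A_j$ be the event that all label counts outside $j$ are within $N^{2/3}$ of their means. Given $\hat z$, let $\tau_j$ be a best permutation on the samples other than $j$.

Suppose $\hat z$ makes $u\le\pi N/8$ mistakes under its best permutation $\tau$. On $\mathcal A_j$, every other permutation makes at least $\pi N/2-u$ mistakes, so $\tau_j=\tau$. Consequently, for every value of $u$,

$$\sum_j\mathbf 1\{\mathcal A_j,\ \tau_j(\hat z_j)\ne z_j\}\le 8u/\pi.$$

The estimate $\tau_j(\hat z_j)$ uses only the data and the other labels. Slices are independent and identically distributed given the labels. It thus suffices to bound $\int\min(p_a^{\otimes m},p_b^{\otimes m})$ from below, for the pair attaining the minimum in Lemma 6.

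Let $t$ maximize $\mathsf D_t=\mathsf D_t(p_a,p_b)$. These functions of $t$ are concave, so their convergence in Lemma 6 is locally uniform and $t\to t_{ab}\in(0,1)$. Put $\ell=\log(p_a/p_b)$ and

$$\nu=\frac{p_a^tp_b^{1-t}}{1-\mathsf D_t}.$$

Optimality of $t$ gives $\mathbb E_\nu\ell=0$. The inequality $y^t\log^2y\le C(\sqrt y-1)^2$ gives $\mathbb E_\nu\ell^2\le Cv$. By Jensen's inequality,

$$\int\min(p_a^{\otimes m},p_b^{\otimes m})\ge(1-\mathsf D_t)^m\,\mathbb E_{\nu^{\otimes m}}e^{-|\sum_k\ell_k|}\ge(1-\mathsf D_t)^me^{-C\sqrt{mv}}.$$

Since $mv\asymp mJ\to\infty$, the right side is $e^{-(1+o(1))mJ}$.

### D.3 Upper Bound

By Lemma 3 and a diagonal argument, the label counts and the preliminary labels have errors $o(N)$, except with probability $e^{-2mJ}$. Condition on such labels and on the first $m_0$ slices. Rename the preliminary clusters to match the true ones. The remaining slices are then independent copies of the experiment in Section D.1.

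Let $z_j=a$, $b\ne a$ and $t=t_{ab}$. Let $\psi$ be the clipped value of $\log(\hat g_a/\hat g_b)$, and put $w=e^{-(1-t)\psi}$.

Clipping increases $w$ only on $\{\hat g_a>e^\Lambda\hat g_b\}$. This set has $\hat g_a$-mass at most $C\mathsf H^2(\hat g_a,\hat g_b)\le Cv$. Hence

$$\mathbb E_{\hat g_a}w\le1-\mathsf D_t(\hat g_a,\hat g_b)+Ce^{-(1-t)\Lambda}v.$$

Also, $|w-1|\le C_\Lambda\min\{1,|\sqrt{\hat g_b/\hat g_a}-1|\}$. By Cauchy–Schwarz and Lemma 5,

$$\Big|\int(p_a-\hat g_a)(w-1)\Big|\le C_\Lambda\mathsf H(p_a,\hat g_a)\big(2\mathsf H(\hat g_a,\hat g_b)+\mathsf H(p_a,\hat g_a)\big)=o(v).$$

Markov's inequality and Lemma 6 now give

$$\mathbb P\Big(\sum_{k>m_0}\psi_k\le0\Big)\le(\mathbb E_{p_a}w)^{m-m_0}\le\exp\big\{-(m-m_0)J\big(1-Ce^{-c_0\Lambda}-o(1)\big)\big\}.$$

Sum over $b$ and average over $j$. Taking $\eta$ small and $\Lambda$ large proves the upper bound. Steps 2 and 3 of PTC use only polynomially many eigendecompositions and density evaluations. ∎

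### D.4 Proofs of Some Lemmas

**Proof of Lemma 5.** Lemma 2 bounds the first term. For the second, the covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, so $\mathsf H^2\le C\|\Sigma-\Sigma'\|_F^2$.

Write $S_T$ for the matrix $S$ built from a set $T$. By passing through $(T_a\cap C_a)\setminus\{j\}$, it suffices to compare sets $T_0\subset T$ with $T_0\subset C_a$, $|T_0|/n-\gamma\to0$ and $|T\setminus T_0|=o(n)$. Let $X'$ hold the added columns, so that $S_T-S_{T_0}=X'X'^T/n$.

In Regime I, this difference has rank $o(n)$ and, with overwhelming probability, bounded norm. A Lipschitz scalar function is Lipschitz on symmetric matrices in Frobenius norm. Hence $\mathbb E\|\varphi(S_T)-\varphi(S_{T_0})\|_F^2=o(n)$, as required.

In Regime II, let $V$ hold the top $r$ eigenvectors of $S_{T_0}$. By (F1), their eigenvalues tend to a limit above $\bar s$. On the other hand,

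$$\lambda_{r+1}(S_T)\le\|(I-P_a)X_T\|^2/n\le\bar s+o_{\mathbb P}(1),$$

because the added signals and outliers have total squared norm $o_{\mathbb P}(n)$. Given the projectors, $X'$ is independent of $V$, so $\mathbb E\|X'^TV\|_F^2=o(n)$. Therefore $\|(S_T-S_{T_0})V\|_F\to0$ in probability. The residual form of the Davis–Kahan theorem gives $\|\Pi(S_T)-\Pi(S_{T_0})\|_F\to0$, and boundedness gives convergence in $L^2$. ∎

**Proof of Lemma 6.** We first treat $g_a,g_b$. Given the other columns, let their covariances be $\Sigma_a,\Sigma_b$. Then $\mathsf D_t(g_a,g_b)=\mathbb E(1-e^{-\chi})$, where

$$2\chi=\log\det\big((1-t)\Sigma_a+t\Sigma_b\big)-(1-t)\log\det\Sigma_a-t\log\det\Sigma_b .$$

The two covariances are independent and orthogonally invariant.

In Regime I, put $F_a=\Sigma_a-\sigma I$. Then $\|F_a\|=o(1)$ and $\|F_a\|_F^2\le Cv$. Taylor expansion gives

$$\chi=(1+o(1))\,\frac{t(1-t)}4\,\|F_a-F_b\|_F^2.$$

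By Lemma 4, $\|F_a\|_F^2/v\to1$ for $a\ge1$. The trace estimate in Lemma 4 and orthogonal invariance give $\langle F_a,F_b\rangle/v\to0$. Hence

$$\mathsf D_t(g_a,g_b)/v\to\frac{t(1-t)}4\big(\mathbf 1_{a\ne0}+\mathbf 1_{b\ne0}\big).$$

In Regime II, independent uniform projectors of fixed rank are asymptotically orthogonal, and $\|(\sigma-1)I\|_F\to0$. Therefore

$$\chi-\frac r2\big(\mathbf 1_{a\ne0}f(1-t)+\mathbf 1_{b\ne0}f(t)\big)\to0$$

in probability. In both regimes, the limit of $\mathsf D_t/v$ has the stated properties and yields the stated $J$.

It remains to transfer the limit to the other densities. For $x,y\ge0$, write

$$Q(x,y)=tx^2+(1-t)y^2-x^{2t}y^{2-2t}=(x-y)^2\,q\Big(\frac x{x+y}\Big),$$

where $q$ is continuous on $[0,1]$. Then $\mathsf D_t(p,p')=\int Q(\sqrt p,\sqrt{p'})$. With $d=|x-x'|+|y-y'|$, we have

$$\Big|\frac x{x+y}-\frac{x'}{x'+y'}\Big|\le\frac d{x'+y'}.$$

If the right side is small, uniform continuity of $q$ applies. Otherwise, $(x'-y')^2\le C_\varepsilon d^2$. In either case,

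$$|Q(x,y)-Q(x',y')|\le\varepsilon(x'-y')^2+C_\varepsilon d^2 .$$

Take $(x',y')=(\sqrt{g_a},\sqrt{g_b})$ and integrate. By Lemma 5, replacing $g$ by $p$ or $\hat g$ changes $\mathsf D_t$ by at most $C\varepsilon v+o(v)$. Finally, let $\varepsilon\to0$. ∎

## E PROOFS OF THEOREMS 2, 3 AND 4

### E.1 Proof of Theorem 2

Conditional means minimize squared error. So it suffices to show that each conditional mean is negligibly far from the constant guess. We may treat one cluster and one slice.

For the projector, Lemma 1 gives $\mathbb E\|M-\delta I\|_F^2=O(\theta^2\delta^2n)=o(r)$, whereas $\|P-\delta I\|_F^2=r(1-\delta)$.

The clean block has conditional mean $\kappa MX$, whose expected squared norm is $O(\theta^2\delta^2n^2)$. The block itself has expected squared norm $\theta rK\asymp\theta\delta n^2$. The ratio is $O(\theta\delta)\to0$.

Finally, let $r=o(n)$. The $c$ frames are almost surely linearly independent, so the row-space projector is block diagonal by cluster. If a clean block is $\sqrt\theta\,UG$, its row-space projector $Q$ satisfies

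$$\mathbb E\|Q-G^TG/K\|_F^2=\mathbb E\|I_r-GG^T/K\|_F^2=O(r^2/K)=o(r).$$

Gaussian conditioning gives

$$\mathbb E[G^TG\mid X]=\frac{\theta}{(1+\theta)^2}X^TMX+\frac r{1+\theta}I_K .$$

After division by $K$, this has expected squared norm $O(\delta^2n)=o(r)$, whereas $\|Q\|_F^2=r$. ∎

### E.2 Proof of Theorem 3

Condition on all projectors and on the labels other than $z_j$. Put $d=nm$, and note that $N=o(d)$. After applying $L$ and scaling by $\sigma^{-1/2}$, a vectorized sample with label $a$ has law $\mathcal N(0,I+\Delta_a)$. Here

$$\operatorname{tr}\Delta_a=0,\qquad\|\Delta_a\|_F^2\le\theta^2rm=o(d),$$

and the covariance eigenvalues are bounded above and away from zero.

Let $x$ be sample $j$, let $Y$ hold the others, and put $V=Y(Y^TY)^{-1/2}$. The Gram matrix is determined by $Y$, $y=V^Tx$ and $R=\|x-Vy\|^2$. We show that, given $Y$, the law of $(y,R)$ is asymptotically the same for every value $a$ of $z_j$.

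For each unit vector $u$, the Gaussian vector $Yu$ has a bounded covariance with trace $d$. Concentration and a net argument give $\|Y^TY/d-I\|\to0$ in probability. Computing the off-diagonal and diagonal entries separately gives

$$\mathbb E\|Y^T\Delta_aY\|_F^2\le CN^2\theta^2rm+N(\theta^2rm)^2.$$

Therefore

$$\|V^T\Delta_aV\|_F^2=O_{\mathbb P}\big(\theta^2r/m+\theta^4r^2/n\big)=o_{\mathbb P}(1).$$

So the law of $y$ approaches $\mathcal N(0,I)$ in total variation.

Given $Y$ and $y$, the vector $x-Vy$ is Gaussian, with some mean $\mu$ and covariance $\Sigma'$. The matrix $\Sigma'$ differs from $I+\Delta_a$ by a bounded matrix of rank $O(N)$. Given $Y$, the quadratic form $\|\mu\|^2$ has mean and variance $O(N)$. Hence

$$\mathbb E[R\mid Y,y]=d-(N-1)-\operatorname{tr}(V^T\Delta_aV)+O_{\mathbb P}(\sqrt N)=d-N+o_{\mathbb P}(\sqrt d),$$

$$\operatorname{Var}(R\mid Y,y)=2\operatorname{tr}\Sigma'^2+4\mu^T\Sigma'\mu=(2+o_{\mathbb P}(1))\,d.$$

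Chatterjee (2009) shows that a smooth function $F$ of a standard Gaussian vector is within total variation distance

$$C\,(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$$

of the normal law with the same mean and variance. For $R$, this bound is $O_{\mathbb P}(d^{-1/2})$. Thus the law of $(y,R)$ approaches $\mathcal N(0,I)\otimes\mathcal N(d-N,2d)$ for every $a$.

Since $z_j$ takes finitely many values, $I(z_j;\Gamma,z_{-j})=o(1)$. The chain rule gives $I(z;\Gamma)=o(N)$.

If an estimate were independent of $z$, its accuracy would exceed $\max(\rho,\pi)+\varepsilon$ with probability at most $c!\,e^{-2\varepsilon^2N}$. By data processing for relative entropy, the actual probability is at most

$$\frac{I(z;\Gamma)+\log2}{2\varepsilon^2N-\log c!}\to0.\qquad∎$$

### E.3 Proof of Theorem 4

**Reduction to cumulants.** Replace the uniform unit vector in each slice by a vector of independent signs $s_{ik}/\sqrt n$. Independent uniform rotations of the slices restore the original model. Averaging a polynomial over these rotations increases neither its degree nor its squared error. It therefore suffices to treat the sign model.

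In that model, the data are standard Gaussian noise plus

$$Y_{ijk}=\sqrt{\theta/n}\,\big(z_js_{ik}\xi_{jk}+(1-z_j)\xi'_{ijk}\big),$$

where $\xi,\xi'$ have independent standard Gaussian entries. By Schramm and Wein (2022, Theorem 2.2), every polynomial of degree at most $D$ has mean squared error at least

$$\operatorname{Var}(z_1)-\sum_{1\le|\alpha|\le D}\mathsf k_\alpha^2 .$$

Here $\alpha$ ranges over multisets of entries of $Y$, and $\mathsf k_\alpha$ is their joint cumulant with $z_1$.

**Contributing multisets.** View $\alpha$ as a bipartite multigraph on sample vertices $j$ and coordinate vertices $(i,k)$. By independence, $\mathsf k_\alpha=0$ unless the graph is connected and contains sample $1$. By sign symmetry, a moment or cumulant vanishes unless every coordinate has even degree and every sample has even degree in each slice.

Suppose $\alpha$ has $2\ell$ edges, $V_s$ samples and $V_c$ coordinates. Its cycle rank is $u=2\ell-V_s-V_c+1\ge1$. Since $V_s,V_c\le\ell$, we have $V_s\ge\ell-u+1$. Each slice that is used contains a cycle, so at most $u$ slices are used.

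Call a vertex *special* if it is sample $1$ or has degree above $2$. The identity $\sum(\deg-2)=2(u-1)$ shows that there are at most $u$ special vertices, with total degree at most $4u$. The edges split into at most $2u$ paths between special vertices. Each path lies in one slice.

**Size of a cumulant.** In the moment–cumulant formula, a partition contributes only if each block is a union of these paths, possibly together with $z_1$. The absolute coefficients of such partitions sum to at most $(2u+1)^{4u+2}$.

At most $u$ nonspecial samples lie on a double edge. Hence at least $\ell-3u$ nonspecial samples have two distinct neighbors. Given the signs, different samples are independent. Each of these samples contributes a factor of absolute value $\pi\theta/n$. Hölder's inequality bounds the remaining normalized moments by $(4u)^{2u}$ in total. Therefore

$$|\mathsf k_\alpha|\le(\pi\theta/n)^\ell(Cu)^{Cu}.$$

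**Counting.** For given $\ell$ and $u$, there are at most $(CD)^{Cu}$ choices for the types of the special vertices, the endpoints and lengths of the paths, and the grouping of paths into slices. The indices can then be chosen in at most

$$m^uN^{V_s-1}n^{V_c}\le(Cm/n)^u\,(Nn)^\ell$$

ways. Since $\pi^2\theta^2N/n=\beta\pi\le1$,

$$\sum_{1\le|\alpha|\le D}\mathsf k_\alpha^2\le\sum_{\ell\le D/2}(\beta\pi)^\ell\sum_{u\ge1}\Big(\frac{(CD)^Cm}{n}\Big)^u\le D\sum_{u\ge1}\Big(\frac{(CD)^Cm}{n}\Big)^u .$$

For $m\le n^{1-\varepsilon}$ and $D\le n^{\varepsilon'}$, this tends to $0$ when $\varepsilon'$ is small enough. ∎
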